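# Sharp Iteration Complexity of the Penalized Legendre-Transformed Poisson–Boltzmann Electrostatics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the presence of a dielectric boundary, the Legendre-transformed Poisson–Boltzmann (LTPB) functional carries a divergence constraint. Huang and Li replaced this constraint by a penalty with a parameter $\mu$. Their radially symmetric tests suggested that the resulting formulation may outperform the classical Poisson–Boltzmann (PB) formulation in large computations. We determine the cost of minimizing the penalized functional in three dimensions. We treat the linearized model, central differences with $N$ intervals in each direction, and unpreconditioned gradient methods in exact arithmetic. Let
$$\mathcal K=\min\left\{N\mu^{-1/2},\ N^{5/3}\ln^{2/3}\left(e+\mu^{-1}N^{-4/3}\right)\right\}.$$
For every dielectric boundary, the conjugate gradient method reduces the error by a fixed factor in $O(\mathcal K)$ steps. This is sharp. Suppose $N$ is large and $\exp(-N^{1/5})\le\mu\le1$. For most box-shaped molecular regions, there is a charge density for which every method that starts from zero and combines gradients linearly needs of the order of $\mathcal K$ steps. The PB functional needs only $O(N)$ steps. We also show, for every dielectric boundary, that conjugate gradients restarted every $m\le cN$ steps need of the order of $N^2/(\mu m^2)$ cycles for the worst initial guess, against $O(N^2/m^2)$ for the PB functional.

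**Key words and phrases:** Poisson–Boltzmann theory, Legendre transform, penalty method, conjugate gradient method, lower bounds, spectral gaps.

## 1 Introduction

In continuum models of molecular solvation, a dielectric boundary $\Gamma$ divides a region $\Omega\subset\mathbb R^3$ into a molecular part $\Omega_-$ and a solvent part $\Omega_+$. The Poisson–Boltzmann (PB) theory determines the electrostatic potential by maximizing
$$I_\Gamma[\phi]=\int_\Omega\Big[-\frac{\varepsilon}{2}|\nabla\phi|^2+f\phi-\chi_+B(\phi)\Big]dx \tag{1.1}$$
subject to $\phi=g$ on $\partial\Omega$. Here $\chi_\pm$ are the indicator functions of $\Omega_\pm$, the permittivity $\varepsilon$ equals a constant $\varepsilon_\pm>0$ in $\Omega_\pm$, $f$ is the fixed charge density, and the convex function $B$ accounts for the mobile ions.

Maggs [13] introduced a convex dual functional of the electric displacement $D$, the Legendre-transformed Poisson–Boltzmann (LTPB) functional. Ciotti and Li [6] extended it to dielectric boundaries, where it must be minimized under the constraint $\nabla\cdot D=f$ in $\Omega_-$. Huang and Li [11] removed the constraint by passing to
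$$J_{\Gamma,\mu}[D]=\int_\Omega\Big[\frac{|D|^2}{2\varepsilon}+\chi_+B^*(f-\nabla\cdot D)+\frac{\chi_-}{2\mu}(f-\nabla\cdot D)^2\Big]dx+\int_{\partial\Omega}gD\cdot n\,dS, \tag{1.2}$$
where $B^*$ is the Legendre transform of $B$. They proved convergence as $\mu\to0$. They also discretized (1.2) by central differences and the trapezoidal rule, and minimized it by the limited-memory BFGS and conjugate gradient (CG) methods.

A central question in [11] is whether the LTPB formulation is the more efficient one in large computations. The comparison made there uses $B(s)=s^2/2$ and a radially symmetric system, and it favors LTPB unless $\mu$ is very small. A radial problem on $N$ intervals has only $N+1$ unknowns, so in exact arithmetic CG solves it in $N+1$ steps for every $\mu$. Such a test cannot show how the two formulations scale in three dimensions.

In this work, we determine that scaling for the minimization with $\Gamma$ fixed. We take $B(s)=s^2/2$, the discretization of [11] with $N$ intervals in each direction, and exact arithmetic. For $0<\mu\le1$ put
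$$\ell=\ln\left(e+\mu^{-1}N^{-4/3}\right),\qquad \mathcal K=\min\left\{N\mu^{-1/2},\ N^{5/3}\ell^{2/3}\right\}. \tag{1.3}$$
We prove three results for large $N$.

(1) For every $\Gamma$, CG reduces the error by a fixed factor in $O(\mathcal K)$ steps for the penalized LTPB functional, and in $O(N)$ steps for the PB functional (Theorem 2.1).

(2) Let CG be restarted every $m\le cN$ steps. This models the short inner iterations proposed in [11]. For every $\Gamma$, the number of cycles needed to halve the error from the worst initial guess is of exact order $N^2/(\mu m^2)$ for LTPB. It is $O(N^2/m^2)$ for PB (Theorem 3.3).

(3) The bound $\mathcal K$ is sharp up to a constant factor for $\exp(-N^{1/5})\le\mu\le1$. For most boxes $\Omega_-$, there is a charge density of norm at most one with the following property. Every method that starts from zero and combines gradients linearly keeps an $L^2$-error of order one for $c\mathcal K$ steps (Theorem 4.1).

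Thus the worst-case LTPB count is of order $N^{3/2}$ when $\mu=N^{-1}$, and of order $N^{5/3}(\ln N)^{2/3}$ when $\mu=N^{-2}$. No choice of step sizes, momentum, or BFGS memory brings it down to the PB count.

The exponent $5/3$ arises as follows. The solvent contributes eigenvalues of the Hessian up to order $N^2$, and damping them takes a polynomial of degree about $N$. The penalty contributes a second group of eigenvalues, on which that polynomial is exponentially large. One can annihilate the lowest $R\approx N\ell$ of these. The rest then have condition number $N^2/R^{2/3}$ and must be damped by $e^{-R}$, which takes $NR^{2/3}$ steps. Our main task is to show that nothing cheaper is possible.

Pujos and Maggs [15] observed that the LTPB functional without a penalty has stiffness of order $N^2$. For (1.2), the condition number gives the upper bound $O(N\mu^{-1/2})$. For $\mu\ll N^{-2}$, the cluster bounds of Axelsson [2] and of Soliman, Cumaru, and Heinlein [19] give $O(N^2\ln(1/\mu))$. Our upper bound combines their construction with the annihilation of outlying eigenvalues [3]. The role of the eigenvalue density in CG convergence was established by Beckermann and Kuijlaars [4].

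As for lower bounds, the locality of the stencil forces of the order of $N$ steps; see Rüde [16]. The general bounds of [7, 14] choose the matrix freely among those with a given condition number, so they do not apply to this particular Hessian. We know of no earlier lower bound for it beyond order $N$. Our proof starts from the interpolation argument of Greenbaum [10]. It then needs the spectrum to be dense down to the scale of the mean eigenvalue spacing, which we obtain by averaging over the side lengths of the box. Such averaging is familiar for quadratic forms [5, 18]; see [12] for the continuous Laplacian on a three-dimensional box. Here the operator is discrete, the side lengths are quantized by the grid, and the box is coupled to the solvent.

The lower bounds do not cover preconditioned methods such as multigrid [1], a nonlinear $B'$, or the outer iteration that moves $\Gamma$. We do not know whether (3) holds for a ball.

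Section 2 describes the discrete problems and proves the upper bounds. Section 3 treats restarted iterations, and section 4 proves the sharp lower bound. An estimate for the spectral gaps of a box is proved in the Appendix.

## 2 Minimization of the Discrete LTPB and PB Functionals

### 2.1 The discretization and the class of methods

Let $\Omega=(-1,1)^3$. We assume only that the open set $\Omega_-\subset\Omega$ contains a cube of side $\rho$ and has distance at least $\rho$ from $\partial\Omega$. Throughout, $B(s)=s^2/2$, $0<\mu\le1$, and $N$ is sufficiently large. The positive constants $c,C$, and the threshold for $N$, depend only on $\rho$, $\varepsilon_\pm$, and the boundary formula introduced below. We write $a\asymp b$ if $ca\le b\le Ca$.

We use the uniform grid on $\overline\Omega$ with spacing $h=2/N$. Grid points on $\Gamma$ are assigned to $\Omega_+$. For scalar or vector grid functions, let $\langle u,v\rangle=h^3\sum_xu(x)\cdot v(x)$, with norm $\|\cdot\|$. The operators $\nabla_h$ and $\operatorname{div}_h$ use central differences wherever both neighbors exist, and any fixed one-sided formula elsewhere. Let $\omega\in\{1,\frac12,\frac14,\frac18\}$ be the trapezoidal weights, and put
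$$W=\chi_++\mu^{-1}\chi_-,\qquad E=\omega/\varepsilon,\qquad T=(\omega W)^{1/2}\operatorname{div}_h,\qquad F=(\omega W)^{1/2}f.$$
The discrete forms of (1.2) and (1.1) are
$$\hat J[D]=\tfrac12\langle ED,D\rangle+\tfrac12\|F-TD\|^2+b_g[D],\qquad
\hat I[\phi]=\Big\langle\omega,-\frac\varepsilon2|\nabla_h\phi|^2+f\phi-\frac{\chi_+}2\phi^2\Big\rangle .$$
Here $b_g$ is linear and vanishes if $g=0$, and $\phi=g$ at the boundary grid points. The Hessian of $\hat J$ is
$$H=E+T^*T,\qquad c\le H\le CN^2/\mu. \tag{2.1}$$
We denote the minimizer of $\hat J$ by $D_*$. The energy norm is $\|D\|_H=\langle HD,D\rangle^{1/2}$, and the energy norm for $-\hat I$ is defined in the same way.

A *gradient-span method* evaluates $\nabla\hat J$ once in each step. Each evaluation point and each iterate $D_k$ must lie in $D_0$ plus the span of the gradients computed so far. The coefficients may be chosen in any way. The class contains gradient descent, momentum methods, CG with or without restarts, and BFGS or limited-memory BFGS with a scalar initial matrix. By induction,
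$$D_k-D_*=q(H)(D_0-D_*)\quad\text{for some } q\in\mathcal P_k:=\{q:\deg q\le k,\ q(0)=1\}. \tag{2.2}$$
CG minimizes the energy norm of the error over all $q\in\mathcal P_k$. For $0<a<b$, the shifted Chebyshev polynomial $p\in\mathcal P_m$ of the interval $[a,b]$ satisfies [17]
$$|p|\le1\ \text{ on }[0,b],\qquad |p|\le\min\Big\{2e^{-2m\sqrt{a/b}},\ (1+2m^2a/b)^{-1}\Big\}\ \text{ on }[a,b]. \tag{2.3}$$

We record a few facts about the spectrum. Let
$$Lu(x)=\frac1{4h^2}\sum_{l=1}^3\big[2u(x)-u(x+2he_l)-u(x-2he_l)\big].$$
If $u$ vanishes within distance $\rho/4$ of $\partial\Omega$, then
$$TT^*u=W^{1/2}LW^{1/2}u. \tag{2.4}$$
Since $T^*T$ and $TT^*$ have the same positive eigenvalues, Weyl's inequality gives
$$\operatorname{spec}H\cap[\xi,\xi+C]\ne\emptyset\quad\text{for every positive }\xi\in\operatorname{spec}TT^*. \tag{2.5}$$

Set $T_\pm=\chi_\pm\omega^{1/2}\operatorname{div}_h$, so that $H=E+T_+^*T_++\mu^{-1}T_-^*T_-$. Fix $M=C_0N^2$, with $C_0\ge4$, such that $\|E+T_+^*T_+\|\le M$. Let $A=T_-T_-^*=\chi_-L\chi_-$, acting on functions on the $n_-$ grid points in $\Omega_-$.

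The grid splits into eight sublattices of spacing $2h$, and $L$ is the seven-point Laplacian on each. On a sublattice box with $n_l-1$ points in direction $l$, its Dirichlet eigenvalues are
$$\sum_{l=1}^3\gamma_{n_l}(a_l),\quad 1\le a_l<n_l,\qquad\text{where }\gamma_n(a)=h^{-2}\sin^2\frac{\pi a}{2n}. \tag{2.6}$$
For $n\le N$ we have $\gamma_n(a)\ge a^2/4$. Hence the eight full sublattices together have at most $64t^{3/2}$ eigenvalues in $[0,t]$. By Cauchy interlacing, the $j$th smallest eigenvalue of $A$ is at least $j^{2/3}/16$. It follows that the $n_-$ largest eigenvalues $\xi_1\le\dots\le\xi_{n_-}$ of $H$ satisfy
$$\xi_j\ge\frac{j^{2/3}}{16\mu}. \tag{2.7}$$
All other eigenvalues of $H$ are at most $M$, because $T_-^*T_-$ has rank $n_-$.

### 2.2 Upper bounds for the conjugate gradient method

The following theorem shows that the dependence on $\mu$ becomes logarithmic once $\mu<N^{-4/3}$:

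**Theorem 2.1.** *Let $0<\delta\le1/2$. For any data and any initial guess, CG reduces the energy norm of the error by the factor $\delta$ within*

(1) *$CN\ln(1/\delta)$ steps for $-\hat I$;*

(2) *$C\mathcal K\ln(1/\delta)$ steps for $\hat J$.*

*Proof.* (1) On each grid line parallel to $e_1$, each parity class contains at least $cN$ points of $\Omega_+$. Join a point $x$ to such a point $x'$ by steps of length $2h$, apply the Cauchy–Schwarz inequality, and average over $x'$. This gives
$$u(x)^2\le Ch\sum_{\rm line}\big(\chi_+u^2+|\nabla_hu|^2\big).$$
Summing over $x$ shows that the Hessian of $-\hat I$ has its spectrum in $[c,CN^2]$. Now apply (2.3).

(2) It suffices to find $q\in\mathcal P_k$, with $k\le C\mathcal K$, such that $|q|\le1/2$ on $\operatorname{spec}H$, since we can then take powers of $q$. By (2.1) and (2.3), degree $CN\mu^{-1/2}$ is always enough. We may therefore assume $\mu\le N^{-4/3}$. With $R=N\ell$, it remains to show that degree $CNR^{2/3}$ is enough. If $R>N^3$, this follows from the dimension of the space.

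Let $R\le N^3$ and $\lambda_*=R^{2/3}/\mu$. Then $N^2\le\lambda_*\le e^{2\ell}N^2$. Choose $b=CN^2/\mu$ larger than both $\|H\|$ and $\lambda_*$.

Let $q_1$ be the Chebyshev polynomial of degree $m\le CN$ with $|q_1|\le1/2$ on $[c,M]$. Since $|q_1|\le1$ on $[0,M]$, Chebyshev's extremal inequality gives
$$|q_1(\lambda)|\le(4\lambda/M)^m\le(\lambda/N^2)^m\qquad\text{for }\lambda\ge M.$$
Next let
$$q_2(\lambda)=\prod_{j:\ M<\xi_j\le\lambda_*}(1-\lambda/\xi_j).$$
Then $|q_2|\le1$ on $[0,M]$. By (2.7), each index in this product satisfies $j\le64R$ and $\lambda_*/\xi_j\le(64R/j)^{2/3}$. Since $\prod_{j\le64R}(64R/j)\le e^{64R}$, we have $|q_2(\lambda)|\le(e\lambda/\lambda_*)^{64R}$ for $\lambda>\lambda_*$. Hence, for some constant $C'$,
$$|q_1(\lambda)q_2(\lambda)|\le(e\lambda/\lambda_*)^{C'R}\qquad\text{for }\lambda>\max\{M,\lambda_*\}. \tag{2.8}$$

For each integer $s\ge0$ with $e^s\lambda_*<b$, let $p_s$ be a Chebyshev polynomial with $|p_s|\le e^{-2C'R-1}$ on $[e^s\lambda_*,b]$. By (2.3), the product $q_3=\prod_sp_s$ can be taken of degree at most
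$$CR\sum_{s\ge0}\Big(\frac b{e^s\lambda_*}\Big)^{1/2}\le CNR^{2/3}.$$

Set $q=q_1q_2q_3$, and let $\lambda\in\operatorname{spec}H$. If $\lambda\le M$, then $|q(\lambda)|\le1/2$. If $M<\lambda\le\lambda_*$, then $q(\lambda)=0$. Otherwise $e^s\lambda_*<\lambda\le e^{s+1}\lambda_*$ for some $s\ge0$, and (2.8) gives
$$|q(\lambda)|\le e^{(s+2)C'R-(s+1)(2C'R+1)}\le e^{-1}.$$
Finally, $\deg q\le CN+64R+CNR^{2/3}\le CNR^{2/3}$. □

## 3 Restarted Iterations for a General Dielectric Boundary

### 3.1 Eigenvalues and interpolation weights

For a finite set $\Sigma\subset(0,\infty)$ and $\lambda\in\Sigma$, define
$$w_\lambda=\prod_{\tilde\lambda\in\Sigma\setminus\{\lambda\}}(1-\lambda/\tilde\lambda)^{-1}.$$
Lagrange interpolation at zero gives
$$q(0)=\sum_{\lambda\in\Sigma}w_\lambda q(\lambda)\qquad\text{if }\deg q<\#\Sigma. \tag{3.1}$$
A large set $\Sigma\subset\operatorname{spec}H$ with small weights therefore prevents $q\in\mathcal P_k$ from being small on the spectrum. The next two lemmas locate eigenvalues and estimate their weights.

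**Lemma 3.1.** *There is a constant $C_1\ge1$ with the following property. If $\alpha\in\{1,1/\mu\}$ and $1\le K\le N/4$, then $H$ has an eigenvalue $\lambda$ with $K\le\sqrt{\lambda/\alpha}\le K+C_1$.*

*Proof.* Each of $\Omega_+$ and $\Omega_-$ contains a cube of side $\rho$. Choose one on which $W=\alpha$, and let $\psi$ be a fixed smooth bump function supported in the concentric cube of side $\rho/2$.

For $1\le K\le N/2$, choose $\theta$ with $\sin(\theta h)=Kh$. Then $Le^{i\theta x_1}=K^2e^{i\theta x_1}$. For $u=\psi e^{i\theta x_1}$, the function $(L-K^2)u$ is a sum of second differences of $\psi$ with bounded coefficients, and a first difference of $\psi$ with a coefficient of modulus at most $|\sin2\theta h|/h\le2K$. Thus (2.4) gives
$$\|(TT^*-\alpha K^2)u\|\le C\alpha K\|u\|.$$
By (2.5), there is a constant $C'$ such that, for $C'\le K\le N/2$, the matrix $H$ has an eigenvalue $\lambda$ with $|\lambda/\alpha-K^2|\le C'K$. This implies $|\sqrt{\lambda/\alpha}-K|\le C'$. Apply this with $K+C'$ in place of $K$. □

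We will use the following consequence of Euler's product for the sine:
$$\prod_{j\ge1,\ j\ne i}|1-i^2/j^2|=\tfrac12\qquad(i=1,2,\dots). \tag{3.2}$$

**Lemma 3.2.** *If $x_j\in[j,j+\frac18]$ for $1\le j\le r$, then*
$$\prod_{j\le r,\ j\ne i}|1-x_i^2/x_j^2|\ge c\,i^{-1/2}e^{i^2/(r+1)}\qquad(1\le i\le r).$$

*Proof.* Put $\theta=1/8$. The $j$th factor is at least $|1-i^2/j^2|$ times
$$\Big(1-\frac\theta{i-j}\Big)\Big(1+\frac\theta j\Big)^{-2}\quad\text{if }j<i,\qquad\qquad 1-\frac{\theta(2i+\theta)}{j^2-i^2}\quad\text{if }j>i.$$
The product of the corrections with $j<i$ is at least $ci^{-3\theta}$.

For $j>i$, the subtracted term is at most $\theta/(j-i)$. Moreover, $\sum_{j>i}2i/(j^2-i^2)=\sum_{j\le2i}1/j$. Using $\ln(1-z)\ge-z-z^2$ for $0\le z\le1/2$, we find that the product of these corrections is at least $ci^{-\theta}$.

The lemma now follows from (3.2) and the bound $\prod_{j>r}(1-i^2/j^2)\le e^{-i^2/(r+1)}$. □

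### 3.2 The cost of restarting

A *cycle* consists of $m$ steps of CG, begun afresh from the current iterate. The following theorem shows that short cycles pay the full price $1/\mu$ of the penalty:

**Theorem 3.3.** *There is $c_0>0$ such that the following hold for $1\le m\le c_0N$ and any data.*

(1) *From any initial guess, the energy norm of the error is halved within $CN^2/m^2$ cycles for $-\hat I$, and within $CN^2/(\mu m^2)$ cycles for $\hat J$.*

(2) *For $\hat J$, there is an initial guess such that each cycle multiplies the energy norm of the error by the same factor $\varrho\ge(1+C\mu m^2/N^2)^{-1}$. In particular, at least $cN^2/(\mu m^2)$ cycles are needed to halve it.*

*Proof.* (1) This follows from (2.3), (2.1), and the spectral bound in the proof of Theorem 2.1(1).

(2) By Lemma 3.1, $H$ has an eigenvalue $\lambda_0\le C$. Let $\eta=N/(4m)$. If $c_0$ is small, then $\eta\ge8C_1$ and $\eta^2\ge2\lambda_0$. Lemma 3.1 then provides eigenvalues
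$$\lambda_j=\eta^2x_j^2/\mu,\qquad x_j\in[j,j+\tfrac18],\qquad1\le j\le m.$$
Let $\Sigma=\{\lambda_0,\dots,\lambda_m\}$. We have
$$|w_{\lambda_0}|\le\exp\Big(2\lambda_0\sum_{j\ge1}\lambda_j^{-1}\Big)\le1+C\mu\eta^{-2}.$$
By Lemma 3.2, $|w_{\lambda_i}|\le Ci^{1/2}\lambda_0/\lambda_i\le C\mu\eta^{-2}i^{-3/2}$ for $i\ge1$. Hence
$$\varrho:=\Big(\sum_{\lambda\in\Sigma}|w_\lambda|\Big)^{-1}\ge(1+C\mu m^2/N^2)^{-1}.$$

Let $v_\lambda$ be orthonormal eigenvectors. Consider an error of the form $v=\sum_{\lambda\in\Sigma}\pm(|w_\lambda|/\lambda)^{1/2}v_\lambda$, with arbitrary signs. For $q\in\mathcal P_m$, the Cauchy–Schwarz inequality and (3.1) give
$$\|q(H)v\|_H^2=\sum_{\lambda\in\Sigma}|w_\lambda|q(\lambda)^2\ge\varrho=\varrho^2\|v\|_H^2.$$
Equality holds exactly when $q(\lambda)=\varrho\operatorname{sign}w_\lambda$ on $\Sigma$. By (3.1), the polynomial that interpolates these values belongs to $\mathcal P_m$. A cycle therefore maps $v$ to $\varrho$ times a vector of the same form, and the argument repeats. □

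Errors that reproduce themselves in this way go back to Forsythe [8].

## 4 A Sharp Lower Bound and Comparison of the Two Formulations

### 4.1 A model rectangular system

We now take
$$\Omega_-=(-\sigma_1,\sigma_1)\times(-\sigma_2,\sigma_2)\times(-\sigma_3,\sigma_3).$$
Probabilities and expectations refer to the uniform distribution of $\sigma$ on $[\frac14,\frac12]^3$. We may take $\rho=1/2$ for all these boxes. On each sublattice, $\Omega_-$ contains $n_l-1$ points in direction $l$, where $|n_l-1-\sigma_l/h|\le1$. Thus $n_1,n_2,n_3$ are independent, they lie in $[N/9,N/3]$, and each takes any given value with probability at most $16/N$.

The following theorem is the main result of this work:

**Theorem 4.1.** *There is a constant $c_*>0$, and for each $\kappa\in(0,1)$ there are $c_\kappa>0$ and $N_\kappa$, with the following property. Let $N\ge N_\kappa$ and $\exp(-N^{1/5})\le\mu\le1$. For each box in a set of probability at least $1-\kappa$, there is a grid function $f$ with $\|f\|\le1$ such that, with $g=0$ and $D_0=0$, every gradient-span method for $\hat J$ satisfies*
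$$\|D_k-D_*\|\ge c_*\qquad\text{for all }k\le c_\kappa\mathcal K.$$
*Moreover, $\|D_*\|_H\le1$.*

Since $H\ge c$, the relative error in the energy norm also stays above a constant. So Theorem 2.1(2) is sharp for every fixed small $\delta$. For the same $f$, Theorem 2.1(1) shows that CG for $-\hat I$, started from zero, computes the discrete PB displacement $-\varepsilon\nabla_h\phi$ to accuracy $C\delta$ in $CN\ln(1/\delta)$ steps.

The edges of the box can be rounded without changing the discrete problem. For fixed $N$ and a large even integer $p$, the smooth convex domain $\{\sum_l(x_l/\sigma_l)^p<1\}$ contains the same grid points as the box.

### 4.2 A chain of large eigenvalues

We first transfer eigenvalues from $A$ to $H$. Weyl's inequality alone allows a shift of order $\mu N^2$, which is too large for our purpose.

**Lemma 4.2.** *If $\nu\in\operatorname{spec}A$ and $\nu\ge2\mu M$, then $\mu H$ has an eigenvalue in $[\nu,\nu+C\mu N]$.*

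*Proof.* Put $\beta=\nu/(2\mu)\ge M$. Define $A_\beta$ on functions supported in $\Omega_-$ by
$$\langle A_\beta u,u\rangle=\langle Au,u\rangle+\beta^{-1}\|\chi_+Lu\|^2.$$
For any grid function $u$, write $u_\pm=\chi_\pm u$. By (2.4),
$$\begin{aligned}\langle TT^*u,u\rangle&=\mu^{-1}\langle Au_-,u_-\rangle+2\mu^{-1/2}\langle\chi_+Lu_-,u_+\rangle+\|T_+^*u_+\|^2\\&\le\mu^{-1}\langle A_\beta u_-,u_-\rangle+(M+\beta)\|u_+\|^2.\end{aligned}$$
Suppose $\nu$ is the $i$th largest eigenvalue of $A$. Let $\nu'$ and $\xi$ be the $i$th largest eigenvalues of $A_\beta$ and $TT^*$. Since $M+\beta\le\nu/\mu\le\nu'/\mu$, the min-max principle gives $\nu\le\mu\xi\le\nu'$. In view of (2.5), it remains to show that $\nu'\le\nu+C\mu N$.

On each sublattice, an exterior point has at most one neighbor in the box. Hence $4h^2A_\beta$ is a Kronecker sum of three matrices
$$\operatorname{tridiag}(-1,2,-1)+t\,(e_1e_1^T+e_{n-1}e_{n-1}^T)$$
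of order $n-1$, where $n\asymp N$ and $t=N^2/(16\beta)\le1/2$.

For $\theta\in(0,\pi)$, let $\psi=\arg(1+te^{i\theta})$ and $u_j=\sin(j\theta-\psi)$. Then $u_0+tu_1=0$. Also $u_n+tu_{n-1}=0$, provided that $n\theta-2\psi=a\pi$ for an integer $a$. In that case $(u_1,\dots,u_{n-1})$ is an eigenvector with eigenvalue $4\sin^2(\theta/2)$. By continuity, the equation has a root $\theta_a\in(0,\pi)$ for each $a=1,\dots,n-1$. These roots are distinct, so they give all the eigenvalues.

Since $0\le\psi\le\tan\psi\le2t\theta$, we have $a\pi/n\le\theta_a\le a\pi/(n-4t)$. Each eigenvalue is therefore at most $1+Ct/N$ times its value at $t=0$. The same then holds for the ordered eigenvalues of $A_\beta$ and $A$. Thus $\nu'-\nu\le C\nu t/N\le C\mu N$. □

Next we need to know that gaps in the spectrum of $A$ are rare. Let
$$X(K,\delta)=\{\nu\in[K^2,4K^2]:\operatorname{dist}(\nu,\operatorname{spec}A)>\delta\},$$
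and let $|X(K,\delta)|$ be its length. The following lemma is proved in the Appendix:

**Lemma 4.3.** *Let $K\le N/100$ and $\delta>0$, and let $P$ be an integer with $1\le P\le K/20$. Then*
$$\frac{\mathbb E|X(K,\delta)|}{K^2}\le C\left(\frac K{\delta P^2}+\frac{KP^2}{\delta^2N^2}+\frac{K^2\ln^4N}{P^4}\right).$$

For an integer $R\ge1$, we introduce the reference sequence
$$t_j=\max\{j,\ R+j/2\}\qquad(j\ge0).$$
It is obtained from the positive integers by moving the first $R$ of them to the half-integers in $(R,2R)$. The next lemma shows that this costs only a factor $e^{O(R)}$ in (3.2).

**Lemma 4.4.** *If $z_1,\dots,z_d$ are positive and $z_j/t_j$ is nondecreasing, then*
$$\prod_{j\le d,\ j\ne i}|1-z_i^2/z_j^2|\ge e^{-14R}\qquad(1\le i\le d).$$

*Proof.* Each factor is at least $|1-t_i^2/t_j^2|$. Including the factors $1-t_i^2/t_j^2$ with $j>d$ only decreases the product.

For $j\le4R$, use $|t_i-t_j|\ge|i-j|/2$, $t_i+t_j\ge i+j$, and $t_j\le4R$. These give
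$$|1-t_i^2/t_j^2|\ge\tfrac12\Big(\frac j{4R}\Big)^2|1-i^2/j^2|.$$
For $j>4R$ we have $t_j=j$, and either $t_i=i$ or $t_i\le2R$. In both cases,
$$|1-t_i^2/t_j^2|\ge(1-4R^2/j^2)\,|1-i^2/j^2|.$$
The corrections of the first kind have product at least $2^{-4R}e^{-8R}$, since $(4R)!\ge(4R/e)^{4R}$. Those of the second kind have product at least $e^{-2R}$. By (3.2), the whole product is at least $2^{-4R-1}e^{-10R}\ge e^{-14R}$. □

We can now construct a long sequence of eigenvalues to which Lemma 4.4 applies.

**Proposition 4.5.** *Let $\kappa\in(0,1)$. Suppose that the integer $R$ and the number $K_0$ satisfy*
$$1\le R\le N^{6/5},\qquad K_0^3\ge\max\{R,N\},\qquad K_0^2\ge\mu\max\{2M,RN\}.$$
*With probability at least $1-\kappa$, there are $d\ge0$ and positive numbers $z_1,\dots,z_d$ such that*
$$z_j^2\in\operatorname{spec}(\mu H),\qquad\frac{K_0}R\le\frac{z_1}{t_1}\le\dots\le\frac{z_d}{t_d},\qquad R+d\ge c'_\kappa\frac{RN}{K_0}.$$
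*Here $c'_\kappa>0$ does not depend on $N$, $\mu$, $R$, or $K_0$.*

*Proof.* If $K_0>N/100$, take $d=0$. Otherwise put $K_s=2^sK_0$, and let $\bar s$ be the first index with $K_{\bar s}>N/100$.

We choose the points greedily, starting from $z_0=K_0$. Given $z_j$, put $u_j=z_jt_{j+1}/t_j$. Let $z_{j+1}$ be the smallest $z\in[u_j,K_{\bar s})$ with $z^2\in\operatorname{spec}(\mu H)$. If there is no such $z$, stop, and set $d=j$ and $z_{d+1}=\max\{u_d,K_{\bar s}\}$. By construction, $z_j/t_j$ is nondecreasing.

The intervals $(u_j,z_{j+1})$, $0\le j\le d$, are disjoint and lie in $(K_0,K_{\bar s})$. If $U$ is their union, then
$$\ln\frac{K_{\bar s}}{K_0}\le\ln\frac{z_{d+1}}{z_0}=\ln\frac{t_{d+1}}R+\int_U\frac{dz}z. \tag{4.1}$$
Since $t_{d+1}\le2(R+d)$, it suffices to prove that the expectation of the integral is at most $C$. Markov's inequality then gives the result with $c'_\kappa=e^{-C/\kappa}/200$.

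Fix $s<\bar s$ and put $\delta_s=2^{3s/4}K_0^2/R$. Since $z_j\ge jK_0/R$, at most $3\cdot2^sR$ of the intervals meet $[K_s,2K_s]$. The interval $(u_j^2,z_{j+1}^2)$ contains no eigenvalue of $\mu H$. By Lemma 4.2, its points at distance more than $\delta_s+C\mu N$ from both ends have distance more than $\delta_s$ from $\operatorname{spec}A$. Changing variables to $\nu=z^2$, we obtain
$$\int_{U\cap[K_s,2K_s]}\frac{dz}z\le\frac{3\cdot2^sR(\delta_s+C\mu N)+|X(K_s,\delta_s)|}{K_s^2}\le C2^{-s/4}+\frac{|X(K_s,\delta_s)|}{K_s^2}. \tag{4.2}$$

We apply Lemma 4.3 with
$$P=\Big\lfloor\min\big\{K_s/20,\ 2^{3s/16}NK_0^{3/2}/R\big\}\Big\rfloor,$$
which is at least one for large $N$. Using $K_0^3\ge\max\{R,N\}$, $R\le N^{6/5}$, and $2^s\le N/K_0$, we find
$$\begin{aligned}
\frac{K_s}{\delta_sP^2}&\le C\Big(2^{-7s/4}\frac R{K_0^3}+2^{-s/8}\frac{R^3}{N^2K_0^4}\Big)\le C2^{-s/8},\\
\frac{K_sP^2}{\delta_s^2N^2}&\le2^{-s/8},\\
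\frac{K_s}{P^2}&\le C\Big(\frac1{K_s}+\frac{2^{5s/8}R^2}{N^2K_0^2}\Big)\le C\big(N^{-1/3}+R^{9/8}N^{-11/8}\big)\le CN^{-1/40}.
\end{aligned}$$
So the expectation of (4.2) is at most $C(2^{-s/8}+N^{-1/20}\ln^4N)$. Since $\bar s\le C\ln N$, the sum over $s$ is bounded. □

### 4.3 Proof of the lower bound

*Proof of Theorem 4.1.* We choose a set $\Sigma$ of eigenvalues, bound its weights, count its elements, and then construct $f$.

*Step 1. The eigenvalues.* The set $\Sigma$ consists of three groups. First, Lemma 3.1 with $\alpha=1$ gives two eigenvalues $\lambda',\lambda''$ with
$$2\|E\|\le\lambda',\qquad2\lambda'\le\lambda''\le C.$$

Next, fix a constant $\eta\ge8C_1$ with $\eta^2\ge2\lambda''$, and let $r=\lfloor N/(4\eta)\rfloor$. The same lemma gives eigenvalues
$$\lambda_j=\eta^2x_j^2,\qquad x_j\in[j,j+\tfrac18],\qquad1\le j\le r.$$
They satisfy $\lambda_j\le2\eta^2j^2\le N^2$.

For the third group, put
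$$R=\Big\lfloor\frac{r\ell}{14}\Big\rfloor,\qquad K_0=C_2\max\{(N\ell)^{1/3},N\sqrt\mu\},\qquad C_2^2=\max\{8C_0,32\eta^2\}.$$
The assumption on $\mu$ gives $\ell\le N^{1/5}$. Thus $R\asymp N\ell$ and $1\le R\le N\ell\le N^{6/5}$. Moreover,
$$\frac{K_0^2}\mu\ge C_2^2N^2\max\{1,\mu^{-1}N^{-4/3}\}\ge\frac{C_2^2}4e^\ell N^2\ge2e^\ell M. \tag{4.3}$$
Hence Proposition 4.5 applies. With probability at least $1-\kappa$, it gives eigenvalues $\Lambda_j=z_j^2/\mu$ of $H$ for $1\le j\le d$. Since $z_j\ge K_0(1+j/(2R))$, (4.3) yields
$$\Lambda_j\ge2e^\ell N^2,\qquad\sum_{j=1}^d\frac1{\Lambda_j}\le\frac{2R\mu}{K_0^2}\le\frac1{4\eta^2N}. \tag{4.4}$$
Let $\Sigma=\{\lambda',\lambda'',\lambda_1,\dots,\lambda_r,\Lambda_1,\dots,\Lambda_d\}$.

*Step 2. The weights.* We claim that
$$Z:=\sum_{\lambda\in\Sigma}\sqrt\lambda\,|w_\lambda|\le C, \tag{4.5}$$
where $C$ does not depend on $\kappa$. We bound the factors of $1/|w_\lambda|$ from below, one group at a time, using $1-z\ge e^{-2z}$ for $0\le z\le1/2$.

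For $\lambda\in\{\lambda',\lambda''\}$, the other member of the pair contributes at least $1/2$. The remaining eigenvalues are at least $2\lambda$, and their reciprocals have a bounded sum. Thus $|w_\lambda|\le C$.

For $\lambda=\lambda_i$, the first group contributes at least $c\lambda_i^2$. By Lemma 3.2, the second contributes at least $ci^{-1/2}e^{i^2/(r+1)}$. By (4.4), the third contributes at least
$$\exp\Big(-2\lambda_i\sum_j\Lambda_j^{-1}\Big)\ge e^{-i^2/N}\ge e^{-i^2/(r+1)}.$$
Thus $\sqrt{\lambda_i}\,|w_{\lambda_i}|\le Ci^{-5/2}$.

For $\lambda=\Lambda_i$, the first group contributes at least $c\Lambda_i^2$. Each factor from the second group is at least $2e^\ell-1\ge e^\ell$, so that group contributes at least $e^{r\ell}\ge e^{14R}$. By Lemma 4.4, the third contributes at least $e^{-14R}$. Thus $\sqrt{\Lambda_i}\,|w_{\Lambda_i}|\le C/\Lambda_i$.

These bounds and (4.4) prove (4.5).

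*Step 3. The number of eigenvalues.* We have
$$\frac{RN}{K_0}\ge c\min\{N^{5/3}\ell^{2/3},\ N\ell\mu^{-1/2}\}\ge c\mathcal K.$$
If $\mu\ge N^{-4/3}$, then $\ell<2$ and $R\le r$. Hence $r+d\ge c'_\kappa RN/K_0$.

If $\mu<N^{-4/3}$, then $K_0\le C_2N^{2/5}$. For $N\ge N_\kappa$ we then have $c'_\kappa N/K_0\ge2$, and hence $d\ge c'_\kappa RN/(2K_0)$.

In both cases $\#\Sigma>r+d\ge c_\kappa\mathcal K$.

*Step 4. The charge density.* Let $v_\lambda$, $\lambda\in\Sigma$, be orthonormal eigenvectors of $H$, and put $\zeta_\lambda=\lambda^{-1/2}Tv_\lambda$. Since $T^*T=H-E$ and $\min\Sigma\ge2\|E\|$, the Gram matrix of the $\zeta_\lambda$ is at least one half of the identity. Set
$$\beta_\lambda=\Big(\frac{\sqrt\lambda\,|w_\lambda|}{16Z}\Big)^{1/2}.$$
There is then a grid function $F$ in the span of the $\zeta_\lambda$ with
$$\langle F,\zeta_\lambda\rangle=\beta_\lambda\quad(\lambda\in\Sigma),\qquad\|F\|^2\le2\sum_{\lambda\in\Sigma}\beta_\lambda^2=\tfrac18.$$
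Let $f=(\omega W)^{-1/2}F$. Since $\omega W\ge1/8$, we have $\|f\|\le1$.

With $g=0$, the minimizer is $D_*=H^{-1}T^*F$. Therefore $\langle D_*,v_\lambda\rangle=\beta_\lambda/\sqrt\lambda$. Also $\|D_*\|_H\le\|F\|\le1$, because $H\ge T^*T$.

Let $k\le c_\kappa\mathcal K$ and $q\in\mathcal P_k$. By (3.1) and the Cauchy–Schwarz inequality,
$$1\le\Big(\sum_{\lambda\in\Sigma}q(\lambda)^2\frac{\beta_\lambda^2}\lambda\Big)^{1/2}\Big(\sum_{\lambda\in\Sigma}\frac{\lambda w_\lambda^2}{\beta_\lambda^2}\Big)^{1/2}\le4Z\,\|q(H)D_*\|.$$
By (2.2) and (4.5), we conclude that $\|D_k-D_*\|\ge1/(4Z)\ge c_*$. □

## Appendix

To prove Lemma 4.3, we use two classical estimates [9, Theorems 2.1 and 2.2]. Let $\Psi$ be a real $C^2$-function on an interval of length at most $N$, and let $n$ run over the integers in that interval.

- (Kusmin–Landau) If $\Psi'$ is monotone and $0<\lambda\le|\Psi'|\le1$, then $|\sum_ne^{i\Psi(n)}|\le C/\lambda$.
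- (van der Corput) If $|\Psi''|\asymp\lambda>0$, then $|\sum_ne^{i\Psi(n)}|\le C(N\lambda^{1/2}+\lambda^{-1/2})$.

We fix one sublattice, with the associated integers $n_1,n_2,n_3$.

**Lemma A.1.** *Let $1\le P\le N/2000$, and put $S_l(\tau)=\sum_{b=1}^Pe^{i\tau\gamma_{n_l}(b)}$ for $l=2,3$. For $\tau\neq0$,*
$$\mathbb E|S_l(\tau)|^2\le C\left(P+\frac{|\tau|^{1/2}P^3}N+\frac{\ln^2N}{|\tau|}\right).$$

*Proof.* Write $\gamma_n(b)=h^{-2}\gamma(b/n)$, where $\gamma(x)=\sin^2(\pi x/2)$, and regard $n\in[N/9,N/3]$ as a real variable. With $x=b/n$,
$$\partial_n\gamma(b/n)=-n^{-1}x\gamma'(x),\qquad\partial_n^2\gamma(b/n)=n^{-2}\big(2x\gamma'(x)+x^2\gamma''(x)\big).$$
Here $0<x<1/200$. In this range, the derivatives of $x\gamma'$ and of $2x\gamma'+x^2\gamma''$ are both positive and comparable to $x$.

For $b\ne b'$, put $\Psi(n)=\tau(\gamma_n(b)-\gamma_n(b'))$ and $\Phi=|\tau|\,|b^2-b'^2|$. The preceding formulas give $|\Psi'|\asymp\Phi/N$ and $|\Psi''|\asymp\Phi/N^2$. Apply the Kusmin–Landau estimate if $\Phi\le cN$, and van der Corput's estimate otherwise. In both cases,
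$$\Big|\sum_{N/9\le n\le N/3}e^{i\Psi(n)}\Big|\le C\big(\Phi^{1/2}+N/\Phi\big).$$
Each value of $n_l$ has probability at most $16/N$, so
$$\mathbb E|S_l(\tau)|^2\le\frac{16}N\sum_{N/9\le n\le N/3}\Big|\sum_{b=1}^Pe^{i\tau\gamma_n(b)}\Big|^2\le CP+C\sum_{b\ne b'}\Big(\frac{\Phi^{1/2}}N+\frac1\Phi\Big).$$
It remains to use $\Phi\le|\tau|P^2$ and $\sum_{b\ne b'}|b^2-b'^2|^{-1}\le C\ln^2N$. □

*Proof of Lemma 4.3.* For $n\in[N/9,N/3]$ and $1\le a<n$, we have $\frac94a^2\le\gamma_n(a)\le50a^2$. Let $\mathcal A$ be the set of integers in $[K/20,2K]$, and recall that $20\le K\le N/100$. The values $\gamma_{n_1}(a)$, $a\in\mathcal A$, increase from at most $K^2/2$ to at least $4K^2$. Their consecutive differences are
$$h^{-2}\sin\frac\pi{2n_1}\,\sin\frac{\pi(2a+1)}{2n_1}\asymp K.$$
Let $\Delta=CK$ be an upper bound for these differences.

Let $\mathfrak m$ be the sum of the unit point masses at
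$$\gamma_{n_1}(a)+\gamma_{n_2}(b)+\gamma_{n_3}(b'),\qquad a\in\mathcal A,\quad1\le b,b'\le P.$$
By (2.6), $\mathfrak m$ is supported in $\operatorname{spec}A$. Note that $\gamma_{n_2}(b)+\gamma_{n_3}(b')\le100P^2\le K^2/2$. So for each $\nu\in[K^2,4K^2]$ and each pair $(b,b')$, some $a\in\mathcal A$ gives a point within $\Delta/2$ of $\nu$. In particular, $X(K,\delta)$ is empty if $\delta\ge\Delta$. We assume $\delta<\Delta$.

Let $\varphi(x)=\max\{1-|x|,0\}$ and $\varphi_\delta(x)=\delta^{-1}\varphi(x/\delta)$. The Fourier transform of $\varphi$ is $\hat\varphi(\tau)=4\tau^{-2}\sin^2(\tau/2)$. On $X(K,\delta)$ we have $\mathfrak m*\varphi_\delta=0$ and $\mathfrak m*\varphi_\Delta\ge P^2/(2\Delta)$. Put $S_1(\tau)=\sum_{a\in\mathcal A}e^{i\tau\gamma_{n_1}(a)}$. Plancherel's theorem gives
$$\frac{P^4}{4\Delta^2}|X(K,\delta)|\le\frac1{2\pi}\int_{\mathbb R}|S_1S_2S_3|^2\,|\hat\varphi(\delta\tau)-\hat\varphi(\Delta\tau)|^2\,d\tau. \tag{A.1}$$

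Since $\delta<\Delta=CK$,
$$|\hat\varphi(\delta\tau)-\hat\varphi(\Delta\tau)|\le C\min\{K^2\tau^2,\ (1+\delta|\tau|)^{-2}\}.$$
Fix $n_1$ and take the expectation over the independent variables $n_2$ and $n_3$. By Lemma A.1, the expected integrand in (A.1) is at most $C|S_1(\tau)|^2G(\tau)$, where
$$G(\tau)=\frac{P^2+P^6/(\delta N^2)}{(1+\delta|\tau|)^2}+\frac{K^2\ln^4N}{(1+K|\tau|)^2}.$$
On any interval of length $1/K$, the function $G$ varies by at most a constant factor.

The integral of $|S_1|^2$ over such an interval is at most $C$. To see this, majorize the indicator function of the interval by $C\hat\varphi(cK(\tau-\tau_0))$, where $\tau_0$ is its center and $cK$ is less than the spacing of the frequencies $\gamma_{n_1}(a)$. The Fourier transform of the majorant is supported in $[-cK,cK]$. All off-diagonal terms therefore vanish, and the diagonal terms contribute at most $C\#\mathcal A/K\le C$.

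Summing over a partition of $\mathbb R$ into such intervals, we obtain
$$\int_{\mathbb R}|S_1|^2G\,d\tau\le CK\int_{\mathbb R}G\,d\tau\le C\left(\frac{KP^2}\delta+\frac{KP^6}{\delta^2N^2}+K^2\ln^4N\right),$$
uniformly in $n_1$. Substituting this into (A.1) completes the proof. □
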